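\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\po}{\psi_\circ}
\newcommand{\hp}{\widehat\psi}
\newcommand{\tn}{\widehat t}
\newcommand{\pto}{\overset{p}{\to}}

\begin{document}

\title{A Short Proof of the Bernstein--von Mises Theorem\\ for Moment Condition Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the Bernstein--von Mises theorem of Chib, Shin and Simoni for the exponentially tilted empirical likelihood (ETEL) posterior under misspecification. The sample tilt is measured from the population tilt at the same parameter value. The difference tends to zero together with its first two derivatives, so the log-ETEL has the curvature of an ordinary log-likelihood. One integration then yields both asymptotic normality and consistency of model selection. Under correct specification, where less smoothness is assumed, the arithmetic--geometric mean inequality bounds the ETEL globally and makes an identification hypothesis unnecessary. No assumption is added. The original statements need corrections in their explicit centering terms and in the case of tied models. We prove the corrected statements and show that the corrections are unavoidable.
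\end{abstract}

\section{Introduction}

The purpose of this paper is to simplify the large-sample theory of Bayesian inference in models that specify only that a known function $g(X,\psi)$ has mean zero. Schennach (2005) showed that the exponentially tilted empirical likelihood (ETEL) can serve as the likelihood of such a model. Chib, Shin and Simoni (2018), henceforth CSS, gave a Bernstein--von Mises (BvM) theorem for the resulting posterior that allows the moment conditions to be false. This is their Theorem 2.2, and it is our main target. We also treat its companion for correct models (their Theorem 2.1) and the model selection results built on the two (their Theorems 3.1 and 3.2 and Corollary 3.1). Numbering refers to the arXiv version.

CSS establish a stochastic local asymptotic normality (LAN) expansion and a posterior contraction theorem, and join them by the conditioning argument of Kleijn and van der Vaart (2012). They center at the ETEL estimator with the help of Schennach (2007, Theorem 10), and they reach the marginal likelihood through a separate study of the posterior ordinate. Chib, Shin and Simoni (2022) take the same route through LAN and contraction for conditional moments, and Wang, Pati and Bhattacharya (2026) adapt the argument to unnormalized models. The closest simplification is that of Chib, Shin and Simoni (2026). They give a more direct proof of LAN, which uses the linearity of instrumental variable moments, and they assume that the ETEL exists locally. Related BvM theorems appear in Yiu, Goudie and Tom (2020), Tang and Yang (2021) and Sueishi (2024).\footnote{The later proofs are described from their authors' summaries. We have not examined the online supplements, and we claim no priority for the corrected centering terms below.}

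Our proof covers nonlinear moments and rests on the exact identity
\[
\frac1n\,(\text{log-ETEL ratio at }\psi)=\frac1n\sum_{i=1}^n\ell_\psi(x_i)+\tn(\psi)'\,\frac1n\sum_{i=1}^n\binom{1}{g(x_i,\psi)} .
\]
Here $\ell_\psi$ is the log-density of the population tilt, and $\tn(\psi)$ is the difference between the sample and population tilting parameters, with the normalizing constant included. The population version of the equation for $\tn(\psi)$ is solved by zero \emph{for every $\psi$}. Implicit differentiation therefore shows that $\tn$ and its first two derivatives vanish asymptotically, and only the first term contributes curvature. There is no term-by-term expansion of the log-ETEL, no contraction theorem, no conditioning argument, and no appeal to the theory of the ETEL estimator. Local existence of the ETEL is proved along the way. The one result imported is the uniform law of large numbers.

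Several ingredients are borrowed. The final integration is Laplace's method, in a form close to Miller (2021, Theorem 4). Controlling an estimated nuisance curve together with its derivatives is familiar from profile likelihood (Severini and Wong, 1992). Localizing a multiplier by means of the largest observation goes back to Owen (1990). Our tail bound for correct models is weak duality for empirical likelihood, applied with a test multiplier of the kind used by Newey and Smith (2004). Yiu, Goudie and Tom (2020) also derive an ETEL tail bound instead of assuming one.

Two points about the statements should be made at the outset. First, CSS present their main theorem in two forms, one centered at the ETEL estimator and one at an explicit sum. We prove the first form as stated. The second omits a term and is false as printed (Example \ref{ex:center}), so we prove it with that term restored. The center in their Theorem 2.1 also needs correcting. Second, the ``only if'' parts of the selection results hold with weak inequalities, but not with strict ones (Example \ref{ex:tie}).

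Section \ref{s:setting} states the BvM theorems, Section \ref{s:selection} treats model selection, and Section \ref{s:conclusion} concludes. All proofs are in the Appendix.

\section{Setting}\label{s:setting}

Let $x_1,\dots,x_n$ be i.i.d.\ with law $P$, and write $Pf=\int f\,dP$ and $P_nf=n^{-1}\sum_if(x_i)$. The model is
\[
Pg_\psi=0,\qquad g_\psi=g(\cdot,\psi)\in\R^d,\qquad \psi\in\Psi\subset\R^k .
\]
It is \emph{misspecified} if no $\psi\in\Psi$ satisfies this equation. In the notation of CSS, $g$ is the augmented function $g^A$, $\psi=(\theta,v)$ and $k=p+d_v$.

\subsection{Prior-posterior analysis}

Let $\widehat\lambda(\psi)$ minimize $P_ne^{\lambda'g_\psi}$ over $\lambda\in\R^d$, and put
\[
w_i(\psi)=\frac{e^{\widehat\lambda(\psi)'g_\psi(x_i)}}{P_ne^{\widehat\lambda(\psi)'g_\psi}},\qquad L_n(\psi)=\sum_{i=1}^n\log w_i(\psi).
\]
Set $L_n(\psi)=-\infty$ if there is no minimizer or if $\psi\notin\Psi$. The ETEL is $n^{-n}e^{L_n(\psi)}$, and the ETEL estimator $\hp$ is any maximizer of it. For a prior density $\pi$, the marginal likelihood and the posterior are
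\[
m(x_{1:n})=n^{-n}\int e^{L_n(\psi)}\pi(\psi)\,d\psi,\qquad \pi(\psi\,|\,x_{1:n})\propto e^{L_n(\psi)}\pi(\psi).
\]

It is convenient to regard normalization as one more moment. Let $\gamma_\psi=(1,g_\psi')'$ and $\iota=(1,0,\dots,0)'$. The first-order condition of the convex problem for $\widehat\lambda$ shows that, for any $\eta\in\R^{d+1}$,
\begin{equation}\label{eq:char}
P_n[e^{\eta'\gamma_\psi}\gamma_\psi]=\iota\quad\Longrightarrow\quad w_i(\psi)=e^{\eta'\gamma_\psi(x_i)}\ \text{ for all }i .
\end{equation}

We write $\po$ for the true value in a correct model and for the pseudo-true value, defined below, in a misspecified one.

\begin{assum}\label{A:prior}
$\Psi$ is compact, $\po$ is an interior point, and $\pi$ is continuous and positive at $\po$.
\end{assum}

The condition on $\pi$ is the prior assumption of CSS (their Assumptions 4 and 6), in the sense in which their proof uses it. In both cases we shall show that, for a positive definite matrix $V$,
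\begin{gather}
\sup_B\big|\pi(\psi\in B\,|\,x_{1:n})-\mathcal N_{\hp,\,(nV)^{-1}}(B)\big|\pto0,\label{eq:bvm}\\
m(x_{1:n})=(1+o_p(1))\;n^{-n-k/2}\,e^{L_n(\hp)}\,\pi(\po)\int_{\R^k}e^{-h'Vh/2}\,dh,\label{eq:ml}
\end{gather}
where $B$ ranges over Borel sets.

\paragraph{Notation.} ``With probability approaching one'' is abbreviated w.p.a.1, and outer probability is understood where needed. The positive constants $c$ and $C$ may change from line to line. Dots denote derivatives in $\psi$, and $\partial_j=\partial/\partial\psi_j$.

\subsection{Asymptotic properties: correct specification}\label{s:correct}

\begin{assum}\label{A:correct}
(a) $\po$ is the only zero of $Pg_\psi$ in $\Psi$.
(b) $g_\psi$ is continuous at each $\psi$ with probability one, and $P\sup_\psi\|g_\psi\|^\alpha<\infty$ for some $\alpha>2$.
(c) Near $\po$, $g_\psi$ is continuously differentiable and $\dot g_\psi$ has an integrable envelope.
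(d) $\Delta=P[g_{\po}g_{\po}']$ is nonsingular and $\Gamma=P\dot g_{\po}$ has full column rank.
\end{assum}

These conditions come from Assumptions 1--3 of CSS. (They write $\operatorname{rank}\Gamma=p$, but their theorem inverts $\Gamma'\Delta^{-1}\Gamma$, so full column rank is meant.)

\begin{thm}[Correct specification]\label{T:correct}
Under Assumptions \ref{A:prior} and \ref{A:correct}, $\hp$ exists w.p.a.1, and \eqref{eq:bvm} and \eqref{eq:ml} hold with $V=\Gamma'\Delta^{-1}\Gamma$. Moreover, $L_n(\hp)=O_p(1)$ and
\begin{equation}\label{eq:lin0}
\sqrt n(\hp-\po)=-V^{-1}\Gamma'\Delta^{-1}\sqrt n\,P_ng_{\po}+o_p(1).
\end{equation}
\end{thm}

CSS also assume a separation condition on $L_n$ away from $\po$, which is not needed. Their statement centers the posterior of $\sqrt n(\psi-\po)$ at zero. The center must instead be \eqref{eq:lin0}, which has a nondegenerate normal limit. Chib, Shin and Simoni (2022, Theorem 3.1) use the analogous random center.

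\subsection{Asymptotic properties: misspecification}\label{s:mis}

Following CSS, let $\lambda_\circ(\psi)$ be the unique solution of $P[e^{\lambda'g_\psi}g_\psi]=0$. Define
\[
\eta(\psi)=\begin{pmatrix}-\log Pe^{\lambda_\circ(\psi)'g_\psi}\\ \lambda_\circ(\psi)\end{pmatrix},\qquad
\ell_\psi=\eta(\psi)'\gamma_\psi,\qquad \Omega_\psi=P[e^{\ell_\psi}\gamma_\psi\gamma_\psi'] .
\]
Thus $e^{\ell_\psi}$ is the $P$-density of the tilted law $Q^*(\psi)$, and
\begin{equation}\label{eq:pop}
P[e^{\ell_\psi}\gamma_\psi]=\iota\qquad\text{identically in }\psi .
\end{equation}
The pseudo-true value $\po$ maximizes $P\ell_\psi$. Put
\[
K=-P\ell_{\po},\qquad V=-P\ddot\ell_{\po}.
\]
Then $K$ is the Kullback--Leibler divergence $K(P\|Q^*(\po))$. The function $\mathfrak L_{n,\psi}$ of CSS is $\ell_\psi-\log n$, so $V$ is their matrix $V_{\po}$.

\begin{assum}\label{A:mis}
On some open ball $U\subset\Psi$ centered at $\po$, $\lambda_\circ$ is defined and $g_\psi$ is twice continuously differentiable. There are functions $b,W\ge1$ with $P[W^2b^4]<\infty$ such that, for $\psi\in U$, $e^{\lambda_\circ(\psi)'g_\psi}\le W$, and $\gamma_\psi$ and its first and second partial derivatives have norm at most $b$.
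\end{assum}

This follows from Assumptions 7(b) and 8 of CSS. Take for $U$ a ball inside their $\mathcal U_\circ$ for one fixed $n$, replace their $b$ by $1+b$, and let $W=1+\sup_{\psi\in U}e^{\lambda_\circ(\psi)'g_\psi}$. Lemma \ref{L:smooth} verifies that the derivative in the definition of $V$ exists.

\begin{thm}[Misspecification]\label{T:mis}
Let Assumptions \ref{A:prior} and \ref{A:mis} hold, and let $V$ be nonsingular. Suppose that for some $C>0$ and for $M_n=n^{1/4}/2$,
\begin{equation}\label{eq:id}
\sup_{\|\psi-\po\|>M_n/\sqrt n}L_n(\psi)\le L_n(\po)-CM_n^2\qquad\text{w.p.a.1.}
\end{equation}
Then $\hp$ exists w.p.a.1, \eqref{eq:bvm} and \eqref{eq:ml} hold, and $L_n(\hp)/n\pto-K$.
\end{thm}

CSS assume \eqref{eq:id} for every sequence $M_n\to\infty$. Conclusion \eqref{eq:bvm} is the form of their theorem displayed after their Lemma 2.1. The next lemma supplies the form with an explicit center. It is not used in any other proof.

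\begin{lem}\label{L:center}
Under the conditions of Theorem \ref{T:mis}, let
\begin{equation}\label{eq:score}
\tau_\psi=-\Omega_\psi^{-1}(e^{\ell_\psi}\gamma_\psi-\iota),\qquad
s=\dot\ell_{\po}+\nabla_\psi\big(\tau_\psi'\,P\gamma_\psi\big)\Big|_{\psi=\po},
\end{equation}
and $H_n=V^{-1}\sqrt n\,P_ns$. Then $Ps=0$, $P\|s\|^2<\infty$ and $\sqrt n(\hp-\po)=H_n+o_p(1)$. Consequently,
\[
\sup_B\big|\pi(\sqrt n(\psi-\po)\in B\,|\,x_{1:n})-\mathcal N_{H_n,V^{-1}}(B)\big|\pto0 .
\]
\end{lem}

Asymptotic normality of $\hp$ under misspecification is due to Schennach (2007). The center printed in Theorem 2.2 and Lemma 2.1 of CSS keeps only the term $\dot\ell_{\po}$ of $s$. The other term cannot be dropped.

\begin{example}[The center]\label{ex:center}
Let $P$ be uniform on $\{0,1,2,3\}$, let $(r_1,r_2,r_3)=(\frac14+\psi,\frac14-\psi,\frac12)$, and take
\[
g_j(x,\psi)=1\{x=j\}-r_j1\{x\ne0\},\qquad j=1,2.
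\]
The laws satisfying these conditions are $q=(1-a,ar_1,ar_2,ar_3)$ with $0\le a\le1$, so the model is misspecified. For a positive probability vector $p$, the divergence $K(q\|p)$ is smallest at
\[
a=\frac{e^{-D}}{p_0+e^{-D}},\qquad D=\sum_{j=1}^3r_j\log\frac{r_j}{p_j}.
\]
With this $q$, the function $F_p(\psi)=\sum_{j=0}^3p_j\log(q_j/p_j)$ has derivative
\[
\dot F_p(\psi)=\frac{p_1}{r_1}-\frac{p_2}{r_2}-(1-p_0-a)\log\frac{r_1p_2}{r_2p_1}.
\]
We have $P\ell_\psi=F_P(\psi)$ and $L_n=nF_{\widehat p}$, where $\widehat p$ is the vector of sample frequencies. Also $\dot F_P(0)=0$ and $\ddot F_P(0)=-8(1+\delta)$, where $\delta=\frac34-\frac4{4+\sqrt2}>0$.

Take the uniform prior on $\Psi=[-\varepsilon,\varepsilon]$, with $\varepsilon$ so small that $\ddot F_P\le-8$ there. Then $\po=0$ and $V=8(1+\delta)$. W.p.a.1 we have $\ddot F_{\widehat p}\le-4$ on $\Psi$, so $L_n(h/\sqrt n)-L_n(0)\le O_p(1)|h|-2h^2$. This gives \eqref{eq:id} for every $M_n\to\infty$. The remaining assumptions of CSS hold because the support is finite and $q$ is positive and smooth in $\psi$.

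Put $T_n=\sqrt n(\widehat p_1-\widehat p_2)$. Then $\sqrt n\,\dot F_{\widehat p}(0)=4(1+\delta)T_n+o_p(1)$, whereas $\dot\ell_0(x)=4(1\{x=1\}-1\{x=2\})$. Hence
\[
\sqrt n\,\hp=\frac{T_n}2+o_p(1),\qquad V^{-1}\sqrt n\,P_n\dot\ell_0=\frac{T_n}{2(1+\delta)} .
\]
The difference has a nondegenerate normal limit. Since \eqref{eq:bvm} holds, the normal approximation with the second center fails.
\end{example}

\section{Bayesian Model Selection}\label{s:selection}

Consider finitely many models $\mathcal M_j$, with parameter dimensions $k_j$ and marginal likelihoods $m_j$. Let $K_j=0$ if $\mathcal M_j$ is correct, and otherwise let $K_j$ be its divergence $K$ at the pseudo-true value. Say that $\mathcal M_j$ is \emph{better} than $\mathcal M_l$ if $K_j<K_l$, or if both are correct and $k_j<k_l$.

\begin{thm}\label{T:select}
Suppose that each correct model satisfies the conditions of Theorem \ref{T:correct}, and each misspecified model those of Theorem \ref{T:mis}. Every correct model is better than every misspecified one. If $\mathcal M_j$ is better than $\mathcal M_l$, then $\log(m_j/m_l)\pto\infty$. Hence $m_j>\max_{l\ne j}m_l$ w.p.a.1 if $\mathcal M_j$ is better than all other models, and only if no other model is better than $\mathcal M_j$.
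\end{thm}

Taking all models correct, all misspecified, or some of each gives Theorem 3.1, Theorem 3.2 and Corollary 3.1 of CSS, respectively, except for their claim that a tied model cannot be selected w.p.a.1. That claim is false.

\begin{example}[Ties]\label{ex:tie}
Let $k=1$ and $\po=0$, and compare $g(x,\psi)$ with $g(x,2\psi)$ under the uniform prior on a small interval around zero. For a correct pair take $g=x-\psi$ with standard normal data. For a misspecified pair take Example \ref{ex:center}. The two models have the same $k$, the same $K$ and, w.p.a.1, the same maximal ETEL. Their curvatures are $V$ and $4V$. By \eqref{eq:ml}, $m_1/m_2\pto2$, so the first is selected w.p.a.1.
\end{example}

\section{Conclusion}\label{s:conclusion}

Under misspecification, estimating the tilt can shift the center of the ETEL posterior at order $n^{-1/2}$, but it does not affect the limiting curvature. Centering at the ETEL estimator absorbs the shift, and the curvature follows from the identity \eqref{eq:pop}. Posterior normality and model selection consistency then come from the same integral.

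\appendix
\section*{Appendix}

\section{Proofs for Sections \ref{s:correct} and \ref{s:mis}}

We use the uniform law of large numbers (ULLN; Newey and McFadden, 1994, Lemma 2.4). It states that if $z$ ranges over a compact Euclidean set, $f_z$ is continuous at each $z$ with probability one, and $P\sup_z\|f_z\|<\infty$, then $Pf_z$ is continuous and $\sup_z\|P_nf_z-Pf_z\|\pto0$. We also use
\begin{equation}\label{eq:max}
P|f|^a<\infty\quad\Longrightarrow\quad\max_{i\le n}|f(x_i)|=o_p(n^{1/a}),
\end{equation}
which holds because $nP(|f|^a>\epsilon n)\to0$ for each $\epsilon>0$. Three elementary lemmas are proved in Appendix \ref{s:tech}.

\subsection{Proof of Theorem \ref{T:mis}}

By Lemma \ref{L:smooth}, we may shrink $U$ so that $\eta$ is $C^2$ on a neighborhood of its closure. Then $\ell_\psi$ and its first two derivatives are bounded by $Cb$, and $e^{\ell_\psi}\le CW$. As $\po$ is an interior maximum of $P\ell_\psi$, we have $P\dot\ell_{\po}=0$, and the nonsingular matrix $V$ is positive definite. For $t\in\R^{d+1}$ let
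\[
\Phi(t,\psi)=P_n\big[e^{\ell_\psi+t'\gamma_\psi}\gamma_\psi\big]-\iota .
\]
This is the $t$-gradient of the convex function $P_ne^{\ell_\psi+t'\gamma_\psi}-\iota't$. If $\Phi(\tn(\psi),\psi)=0$, then \eqref{eq:char} gives
\begin{equation}\label{eq:key}
L_n(\psi)/n=P_n\ell_\psi+\tn(\psi)'P_n\gamma_\psi .
\end{equation}
Let $\rho_n=n^{-1/4}$ and $B_n=\{\|\psi-\po\|\le\rho_n\}$. All orders below are uniform over $\|t\|\le\rho_n$ and $\psi\in B_n$. On $\Phi$ and $\tn$, the subscripts $t,j,l$ denote derivatives in $t,\psi_j,\psi_l$.

\medskip\noindent\emph{Step 1: derivatives of $\Phi$.}
Each first or second partial derivative of $\Phi$ has the form $P_n[e^{t'\gamma_\psi}f_{t,\psi}]$, where $f_{t,\psi}$ is continuous in $(t,\psi)$. For $\|t\|\le1$ it is bounded by $CWb^3$, because each differentiation costs at most one factor $Cb$. By \eqref{eq:max},
\[
\max_i|t'\gamma_\psi(x_i)|\le\rho_n\max_ib(x_i)=o_p(1).
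\]
So the exponential factor can be dropped, and the ULLN shows that the derivative equals $Pf_{0,\po}+o_p(1)$. For derivatives in $\psi$ alone, $Pf_{0,\po}$ is, by dominated convergence, a derivative of the constant function \eqref{eq:pop}, and so it is zero. Thus, with $\Omega=\Omega_{\po}$ positive definite,
\begin{equation}\label{eq:der}
\Phi_t=\Omega+o_p(1),\qquad \Phi_j,\ \Phi_{jl}=o_p(1),\qquad \Phi_{tj},\ \Phi_{tt}=O_p(1).
\end{equation}

\medskip\noindent\emph{Step 2: the root and its derivatives.}
$\Phi(0,\po)$ is an average of centered square-integrable vectors, so it is $O_p(n^{-1/2})$. Since $\Phi_j=o_p(1)$, it follows that $\Phi(0,\psi)=o_p(\rho_n)$. By Lemma \ref{L:root}, w.p.a.1 there is a unique root $\tn(\psi)=o_p(\rho_n)$ for all $\psi\in B_n$. The implicit function theorem shows that it is $C^2$, with
\begin{equation}\label{eq:ift}
\Phi_t\tn_j=-\Phi_j,\qquad
\Phi_t\tn_{jl}=-\Phi_{jl}-\Phi_{tj}\tn_l-\Phi_{tl}\tn_j-\Phi_{tt}[\tn_j,\tn_l].
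\end{equation}
By \eqref{eq:der}, the first equation gives $\tn_j=o_p(1)$, and the second then gives $\tn_{jl}=o_p(1)$. Now $P_n\gamma_\psi$ and its first two partial derivatives are bounded by $P_nb=O_p(1)$. Hence the last term of \eqref{eq:key} and its Hessian are $o_p(1)$. Applying the ULLN to the first term yields
\begin{equation}\label{eq:hess}
L_n(\psi)/n=-K+o_p(1),\qquad \ddot L_n(\psi)/n=-V+o_p(1)\qquad\text{on }B_n .
\end{equation}

\medskip\noindent\emph{Step 3: integration.}
By \eqref{eq:id} and continuity of $L_n$ on $B_n$, w.p.a.1 $\hp$ exists and lies within $\rho_n/2$ of $\po$. Therefore $\dot L_n(\hp)=0$, and Taylor's formula gives
\[
L_n(\hp+h/\sqrt n)-L_n(\hp)=-\tfrac12h'(V+o_p(1))h\qquad\text{whenever }\hp+h/\sqrt n\in B_n .
\]
For all other $h$, the left side is at most $-c\sqrt n$, by \eqref{eq:id}. Both conditions of Lemma \ref{L:laplace} follow, and that lemma gives \eqref{eq:bvm} and \eqref{eq:ml}. \hfill$\square$

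\subsection{Proof of Lemma \ref{L:center}}

Let $\varphi_\psi=e^{\ell_\psi}\gamma_\psi-\iota$, and evaluate all functions at $\po$. The definition of $\tau$ gives
\[
\Omega\tau=-\varphi,\qquad \Omega\,\partial_j\tau=-\partial_j\varphi-(\partial_j\Omega)\tau .
\]
The functions $\varphi$ and $\partial_j\varphi$ are bounded by $CWb^2$, and they are centered by \eqref{eq:pop}. So $\tau$, $\partial_j\tau$ and $s$ are centered and square integrable. Expand $\Phi(\tn,\po)=0$ and the right side of the first equation in \eqref{eq:ift} around $t=0$. Step 1 gives
\[
(\Omega+o_p(1))\tn=-P_n\varphi,\qquad
(\Omega+o_p(1))\tn_j=-P_n\partial_j\varphi-(\partial_j\Omega+o_p(1))\tn .
\]
Comparing the two displays, $\tn=P_n\tau+o_p(n^{-1/2})$ and $\tn_j=P_n\partial_j\tau+o_p(n^{-1/2})$. Differentiating \eqref{eq:key} now gives $\dot L_n(\po)/n=P_ns+o_p(n^{-1/2})$. On the other hand, \eqref{eq:hess} and $\dot L_n(\hp)=0$ give $\dot L_n(\po)/n=(V+o_p(1))(\hp-\po)$. This proves the expansion of $\hp$. The last assertion follows from \eqref{eq:bvm}, since shifting a normal law with fixed covariance by $o_p(1)$ changes it by $o_p(1)$ in total variation. \hfill$\square$

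\subsection{Proof of Theorem \ref{T:correct}}

Let $G=\sup_\psi\|\gamma_\psi\|$ and $Z_n=\sqrt n\,P_ng_{\po}=O_p(1)$, and write $\psi=\po+h/\sqrt n$. By \eqref{eq:max}, $\max_iG(x_i)=o_p(n^{1/\alpha})$.

\medskip\noindent\emph{Step 1: bounded $h$.}
Here we take $\Phi(t,\psi)=P_n[e^{t'\gamma_\psi}\gamma_\psi]-\iota$. Uniformly over bounded $h$ and $\|t\|\le n^{-1/\alpha}$, we have $\max_i|t'\gamma_\psi(x_i)|=o_p(1)$. The ULLN, applied to $\gamma_\psi\gamma_\psi'$ and to $\dot g_\psi$, gives
\[
\Phi_t=\operatorname{diag}(1,\Delta)+o_p(1),\qquad
\sqrt n\,\Phi(0,\psi)=\binom{0}{Z_n+\Gamma h}+o_p(1).
\]
As $\alpha>2$, Lemma \ref{L:root} provides a root $\tn=O_p(n^{-1/2})$, which is continuous in $h$ by the implicit function theorem. Expanding $\Phi(\tn,\psi)=0$ gives $\tn=-\operatorname{diag}(1,\Delta^{-1})\Phi(0,\psi)+o_p(n^{-1/2})$. The numbers $u_i=\tn'\gamma_\psi(x_i)=\log w_i(\psi)$ are uniformly $o_p(1)$ and satisfy $\sum_i(e^{u_i}-1)=0$. Hence, uniformly over bounded $h$,
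\begin{equation}\label{eq:local}
\begin{split}
L_n(\psi)&=-\sum_i(e^{u_i}-1-u_i)=-(\tfrac12+o_p(1))\sum_iu_i^2\\
&=-\tfrac12(Z_n+\Gamma h)'\Delta^{-1}(Z_n+\Gamma h)+o_p(1).
\end{split}
\end{equation}

\medskip\noindent\emph{Step 2: all $h$.}
W.p.a.1, $\max_iG(x_i)\le\sqrt n/2$. On this event take any $\psi$ with $L_n(\psi)>-\infty$. Choose a unit vector $v$ with $v'P_ng_\psi=\|P_ng_\psi\|$, and put $y_i=v'g_\psi(x_i)/\sqrt n$. The positive numbers $w_i(\psi)(1+y_i)$ have average one, so their product is at most one. Since $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$,
\begin{equation}\label{eq:amgm}
L_n(\psi)\le-\sum_i\log(1+y_i)\le P_nG^2-\sqrt n\,\|P_ng_\psi\| .
\end{equation}

Next, w.p.a.1 we have $\|P_ng_\psi-P_ng_{\po}\|\ge c\|\psi-\po\|$ throughout $\Psi$. On a small fixed ball around $\po$, this holds because the ULLN keeps $\|P_n\dot g_\psi-\Gamma\|$ below half the least singular value of $\Gamma$. Off that ball it follows from the ULLN for $g_\psi$, because $\Psi$ is compact and $\|Pg_\psi\|$ is bounded away from zero there. Thus \eqref{eq:amgm} gives
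\begin{equation}\label{eq:global}
L_n(\po+h/\sqrt n)\le P_nG^2+\|Z_n\|-c\|h\|\qquad\text{for all }h .
\end{equation}

\medskip\noindent\emph{Step 3: integration.}
By \eqref{eq:local}, $L_n(\po)=O_p(1)$. Together with \eqref{eq:global} and continuity on bounded sets of $h$, this shows that $\hp$ exists w.p.a.1, that $\sqrt n(\hp-\po)=O_p(1)$, and that $L_n(\hp)=O_p(1)$. Therefore $\sqrt n(\hp-\po)$ maximizes the quadratic in \eqref{eq:local} up to $o_p(1)$. That quadratic has Hessian $-V$, so \eqref{eq:lin0} follows. After recentering at $\hp$, \eqref{eq:local} and \eqref{eq:global} give conditions (i) and (ii) of Lemma \ref{L:laplace}. \hfill$\square$

\section{Proofs for Section \ref{s:selection}}

\subsection{Proof of Theorem \ref{T:select}}

In a misspecified model, $K=P[e^{\ell_{\po}}-1-\ell_{\po}]\ge0$. Equality would force $\ell_{\po}=0$ almost surely, and then $Pg_{\po}=0$ by \eqref{eq:pop}. So $K>0$. By \eqref{eq:ml} and the assertions about $L_n(\hp)$ in Theorems \ref{T:correct} and \ref{T:mis},
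\[
\log m_j+n\log n=
\begin{cases}
-\frac12k_j\log n+O_p(1)&\text{if $\mathcal M_j$ is correct,}\\
-nK_j+o_p(n)&\text{if $\mathcal M_j$ is misspecified.}
\end{cases}
\]
Subtracting proves the claim about $\log(m_j/m_l)$. The rest follows because there are finitely many models. \hfill$\square$

\section{Technical Lemmas}\label{s:tech}

\begin{lem}\label{L:root}
Let $\Phi$ be the gradient of a convex $C^2$ function on $\R^{d+1}$. If $\Phi_t\succeq cI$ on $\{\|t\|\le\rho\}$ and $\|\Phi(0)\|<c\rho$, then $\Phi$ has exactly one zero $\tn$, and $\|\tn\|\le\|\Phi(0)\|/c$.
\end{lem}

\begin{proof}
On the ball, $t'\Phi(t)\ge\|t\|(c\|t\|-\|\Phi(0)\|)$. This is positive on the boundary, so the minimum of the convex function over the ball is interior and is a zero of $\Phi$. The same inequality bounds its norm. This zero is isolated and the set of zeros is convex, so it is unique.
\end{proof}

\begin{lem}\label{L:laplace}
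Let Assumption \ref{A:prior} hold, let $\hp\pto\po$, and let $V$ be positive definite. Suppose that $R_n(h)=L_n(\hp+h/\sqrt n)-L_n(\hp)$ satisfies:
\begin{enumerate}
\item[(i)] $R_n(h)\pto-\frac12h'Vh$ uniformly on bounded sets;
\item[(ii)] w.p.a.1, $R_n(h)\le C_n-c\min(\|h\|,n^{1/4})$ for all $h$, where $C_n=O_p(1)$.
\end{enumerate}
Then \eqref{eq:bvm} and \eqref{eq:ml} hold.
\end{lem}

\begin{proof}
Let $q_n(h)=\pi(\hp+h/\sqrt n)e^{R_n(h)}$ and $q(h)=\pi(\po)e^{-h'Vh/2}$. The prior factor in $q_n$ converges in probability to $\pi(\po)$, uniformly on $\|h\|\le n^{1/4}$, and its integral over $\R^k$ is $n^{k/2}$. Split the domain at a fixed radius $r$ and at $n^{1/4}$. Then, w.p.a.1,
\[
\int|q_n-q|\le o_p(1)+\int_{\|h\|>r}\big(q(h)+2\pi(\po)e^{C_n-c\|h\|}\big)\,dh+n^{k/2}e^{C_n-cn^{1/4}} .
\]
Letting $n\to\infty$ and then $r\to\infty$ shows that $\int|q_n-q|\pto0$. The posterior density of $\sqrt n(\psi-\hp)$ is $q_n/\int q_n$, and $m(x_{1:n})=n^{-n-k/2}e^{L_n(\hp)}\int q_n$. Both conclusions follow.
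\end{proof}

The last lemma concerns the population only. It verifies the smoothness that is implicit in the definition of $V$, and that Theorem \ref{T:mis} uses.

\begin{lem}\label{L:smooth}
Under Assumption \ref{A:mis}, $\Omega_\psi$ is positive definite and $\eta$ is $C^2$ on $U$.
\end{lem}

\begin{proof}
Since $\lambda_\circ(\psi)$ is unique, no $v\ne0$ has $v'g_\psi=0$ almost surely. So $\Omega_\psi=\operatorname{diag}(1,P[e^{\ell_\psi}g_\psi g_\psi'])$ is positive definite.

Let $\psi_m\to\psi$ in $U$. Suppose a subsequence of $\lambda_\circ(\psi_m)$ diverges with limiting direction $v$. Then $\lambda_\circ(\psi_m)'g_{\psi_m}\le\log W$ gives $v'g_\psi\le0$ almost surely, and \eqref{eq:pop} forces $v'g_\psi=0$, a contradiction. So the sequence is bounded. By dominated convergence, every limit point solves the equation defining $\lambda_\circ(\psi)$. Thus $\lambda_\circ$ is continuous. By dominated convergence again, so is $\eta$, and locally $e^{\ell_\psi}\le CW$.

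Move $\psi_j$ by $\epsilon$, and mark the new values with a tilde. The mean value theorem for the exponential gives some $\bar w$ between $e^\ell$ and $e^{\tilde\ell}$ such that, by \eqref{eq:pop},
\[
0=P[e^{\tilde\ell}\tilde\gamma-e^\ell\gamma]
=P[\bar w\tilde\gamma\tilde\gamma'](\tilde\eta-\eta)+P[(e^\ell I+\bar w\tilde\gamma\eta')(\tilde\gamma-\gamma)] .
\]
Divide by $\epsilon$ and let $\epsilon\to0$. Dominated convergence, with envelope $CWb^2$, yields
\[
\partial_j\eta=-\Omega_\psi^{-1}P\big[e^{\ell_\psi}(I+\gamma_\psi\eta')\,\partial_j\gamma_\psi\big].
\]
The right side is continuous, so $\eta$ is $C^1$. The integrands on the right, including that of $\Omega_\psi$, are then $C^1$ with derivatives locally bounded by $CWb^3$. Hence $\eta$ is $C^2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CSS18} Chib, S., Shin, M. and Simoni, A. (2018). Bayesian estimation and comparison of moment condition models. \emph{Journal of the American Statistical Association} 113, 1656--1668. arXiv:1606.02931.

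\bibitem{CSS22} Chib, S., Shin, M. and Simoni, A. (2022). Bayesian estimation and comparison of conditional moment models. \emph{Journal of the Royal Statistical Society B} 84, 740--764. arXiv:2110.13531.

\bibitem{CSS26} Chib, S., Shin, M. and Simoni, A. (2026). Testing for endogeneity: a moment-based Bayesian approach. arXiv:2603.07780.

\bibitem{KV} Kleijn, B. J. K. and van der Vaart, A. W. (2012). The Bernstein--von Mises theorem under misspecification. \emph{Electronic Journal of Statistics} 6, 354--381.

\bibitem{Mi} Miller, J. W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. \emph{Journal of Machine Learning Research} 22. arXiv:1907.09611.

\bibitem{NM} Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. \emph{Handbook of Econometrics}, Vol.~4, 2111--2245.

\bibitem{NS} Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. \emph{Econometrica} 72, 219--255.

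\bibitem{Ow} Owen, A. (1990). Empirical likelihood ratio confidence regions. \emph{Annals of Statistics} 18, 90--120.

\bibitem{S05} Schennach, S. M. (2005). Bayesian exponentially tilted empirical likelihood. \emph{Biometrika} 92, 31--46.

\bibitem{S07} Schennach, S. M. (2007). Point estimation with exponentially tilted empirical likelihood. \emph{Annals of Statistics} 35, 634--672.

\bibitem{SW} Severini, T. A. and Wong, W. H. (1992). Profile likelihood and conditionally parametric models. \emph{Annals of Statistics} 20, 1768--1802.

\bibitem{Su} Sueishi, N. (2024). Large sample justifications for the Bayesian empirical likelihood. \emph{Econometric Theory} 40, 926--956.

\bibitem{TY} Tang, R. and Yang, Y. (2021). Statistical inference for Bayesian risk minimization via exponentially tilted empirical likelihood. arXiv:2109.07792.

\bibitem{WPB} Wang, J., Pati, D. and Bhattacharya, A. (2026). Robust Bayesian inference for unnormalized models with mixed-domain data. arXiv:2609.01783.

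\bibitem{YGT} Yiu, A., Goudie, R. J. B. and Tom, B. D. M. (2020). Inference under unequal probability sampling with the Bayesian exponentially tilted empirical likelihood. \emph{Biometrika} 107, 857--873.

\end{thebibliography}

\end{document}
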